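# Polynomial-time regression and low-rank recovery under Gaussian noise and dense non-negative contamination

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Neuropil and neighboring cells contaminate Ca²⁺ movies by non-negative amounts, at a rate that is unknown and varies between pixels. We study how accurately the signal can be recovered in polynomial time. We assume Gaussian noise of known variance, and that a random fraction $p$ of the $n$ observations is clean. The known constant $p$ may be arbitrarily small, and an adversary decides which other observations to contaminate. We treat regression on any $d$ regressors, with $O(d\log n)$ rows set aside, and recovery of incoherent low-rank matrices. Parameters may be as large as $2^n$.

Let $N$ be the effective number of observations per unknown, divided by $\log n$. We obtain mean absolute error of order $N^{-1/2}$ when contaminants replace the noise, and $(\log N)^{-3/2}$ when they are added independently of it. If the added amounts have a known, fixed minimum $\alpha>0$, the error falls to $\exp(-c\sqrt\alpha\log^{3/4}N)$. For $N\ge\log n$ these rates are optimal in the worst case, up to a factor $\sqrt{\log n}$, a constant factor, and the value of $c$, respectively. No single convex loss, even one tuned to the data, guarantees an error of smaller order than $(\log n)^{-1/2}$.

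## INTRODUCTION

The EXTRACT algorithm of Inan et al. [1] exploits the fact that contaminants in fluorescence imaging only add light. Following Huber [2], its authors proved that a one-sided Huber loss has minimax asymptotic variance. Their theorem concerns a scalar parameter. It requires one contamination level $\epsilon$ for all observations, and contaminants that exceed a threshold determined by $\epsilon$.

The imaging problem is harder in three ways. The number of unknowns is large. The contamination level is unknown and differs between pixels, because a distractor covers some cells and misses others. Finally, stray light is added to the noise, whereas the model in [1] lets it replace the noise. It is natural to ask whether crosstalk can still be removed by an efficient algorithm, and at what rate.

The closest earlier work is by Carpentier, Delattre, Roquain and Verzelen [3]. They found the minimax rate $(\log n)^{-3/2}$ for a scalar mean when a fixed fraction of Gaussian observations is shifted upward. In high dimensions, the main guarantees for a majority of outliers assume random signs or symmetric noise [4,5]. Robust principal component analysis with arbitrary signs tolerates a small fraction of outliers [6]. For two-sided contamination that depends on the covariates, statistical-query lower bounds indicate that efficient regression cannot remove an error of order $\epsilon$ [7]. For a related model of missing data with Gaussian covariates, a convex estimator nearly attains the optimal rate $\log^{-1/2}(n/d)$ [8].

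Here we show that non-negativity permits efficient and nearly optimal estimation at every fixed contamination level below one. We assume a known noise variance and a random clean subset of the data. The results cover every regression design, apart from a few rows, and every incoherent matrix of sufficiently low rank. To our knowledge, the rate with exponent $3/4$ is new even for a scalar parameter.

The estimators use a non-monotone score whose average points toward the truth whenever the current error is large. A cutting-plane method can follow such a score although the loss is not convex. A similar strategy is used for classification with Massart noise [9], and row rescaling has been used for regression with Massart noise [10]. We also use Lewis weights [11], leverage-reducing reweighting [12] and accuracy certificates [13]. The treatment of additive contamination builds on the Chebyshev extrapolation and moment matching in [3].

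## RESULTS

### Two models of non-negative contamination

We observe $y_i=\theta_i^*+\xi_i$ for $i=1,\dots,n$, in units of the noise s.d. Fix $p\in(0,1/2]$. A hidden set $\Omega$ contains each index independently with probability $p$. An adversary sees $\theta^*$ and $\Omega$ and makes a possibly random *first move*. Independent standard normal variables $Z_i$ are then drawn.

- **Replacement, (R).** The first move selects a set of contaminated indices outside $\Omega$. On that set the $\xi_i$ are arbitrary non-negative numbers, which may depend on $Z$. Elsewhere $\xi_i=Z_i$.
- **Addition, (A$_\alpha$), with $\alpha\ge0$.** The first move selects $h_i\in\{0\}\cup[\alpha,\infty)$, with $h_i=0$ on $\Omega$. Then $\xi_i=Z_i+h_i$.

Model (R) includes independent noise with laws $(1-\epsilon_i)\mathcal N(0,1)+\epsilon_iH_i$, for any unknown $\epsilon_i\le1-p$ and any $H_i$ on $[0,\infty)$. It therefore contains the model of [1]. Our estimators are given $p$ and the model, including $\alpha$.

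Throughout, $c$ and $C$ are positive absolute constants whose values may change. Put $\vartheta_\alpha(x)=\min(\sqrt\alpha\,x^{3/4},x)$ and

$$
\varrho_c(N)=\begin{cases}N^{-1/2}&\text{in (R)},\\ (\log N)^{-3/2}\exp\{-c\,\vartheta_\alpha(\log N)\}&\text{in (A}_\alpha).\end{cases}
$$

Polynomial time means polynomially many real arithmetic operations, evaluations of an explicit scalar function, singular value decompositions and linear programs, all of polynomial size.

### Every convex loss leaves crosstalk

Consider two disjoint cells with $K$ pixels each and activities $\beta_1^*,\beta_2^*$. Given a convex loss $\rho$ that tends to infinity in both directions, let $\hat\beta_j$ minimize $\sum\rho(y_i-\beta)$ over the pixels of cell $j$. Break ties by taking the midpoint.

**Theorem 1.** *In each model and for $K\ge C$, there is a contamination such that, with probability at least $c$, every such $\rho$ gives*

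$$|\hat\beta_1-\beta_1^*|+|\hat\beta_2-\beta_2^*|\ge c/\sqrt{\log K}.$$

The bound holds for all losses simultaneously. It thus covers any data-driven choice of one Huber threshold per frame.

### Regression is tractable for every design

When the cell images are known, estimating one frame of activity is a regression problem. Write $x_i$ for the rows of the design.

**Theorem 2.** *Let $\theta^*=X\beta^*$, where $X\in[-1,1]^{n\times d}$ is arbitrary and $\|\beta^*\|_\infty\le2^n$. Suppose $N=n/(d\log n)\ge p^{-C}$. In polynomial time one can compute a set $\mathcal E$ of at most $p^{-C}d\log n$ rows, depending only on $X$ and $p$, and an estimate $\hat\beta$ such that, with probability at least $1-1/n$,*

$$\frac1n\sum_{i\notin\mathcal E}|x_i^T(\hat\beta-\beta^*)|\le p^{-C}\varrho_c(N).$$

Some rows must be excluded in general, since a cell that occupies a single pixel cannot be estimated.

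### Low-rank movies can be recovered without knowing the cells

Let $L^*$ be an $m_1\times m_2$ matrix of rank $r$, with singular vector matrices $U$ and $V$, and put $n=m_1m_2$. As in [6], call $L^*$ *$\mu$-incoherent* if

$$\max_i\|U^Te_i\|^2\le\frac{\mu r}{m_1},\qquad\max_j\|V^Te_j\|^2\le\frac{\mu r}{m_2},\qquad\|UV^T\|_\infty\le\sqrt{\frac{\mu r}n}.$$

The matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise.

**Theorem 3.** *Let $\theta^*=L^*$ be $\mu$-incoherent with $\|L^*\|_\infty\le2^n$. Suppose $N=\min(m_1,m_2)/(\mu r\log n)\ge p^{-C}$. Given $N$, one can compute in polynomial time an estimate $\hat L$ such that, with probability at least $1-1/n$,*

$$\frac1n\|\hat L-L^*\|_1\le p^{-C}\varrho_c(N).$$

Neither bound depends on the brightness of the signal or on a condition number. In (R), the error tends to zero even if the clean fraction is only $N^{-c}$. In (A$_0$), the factor $p^{-C}$ in both error bounds can be replaced by $C\log^2(2/p)$, which agrees with the scalar rate in [3].

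### The rates are nearly minimax

**Theorem 4.** *Let $K\ge C$ be an integer. Consider either the design of $d$ disjoint binary cells with $K$ pixels each, or the $3$-incoherent matrices of rank $r$ with $m_1=Kr\le m_2$. Keep the magnitude bounds above. In each model, for every estimator $\hat\theta$, there are a signal and a contamination such that, with probability at least $1/7$,*

$$|\hat\theta_i-\theta^*_i|\ge c\,\varrho_C(K)\quad\text{for at least }n/8\text{ indices }i.$$

In these examples $N$ is of order $K/\log n$. For fixed $p$, the upper and lower bounds in (R) differ by a factor of order $\sqrt{\log n}$. If also $N\ge\log n$, they agree up to a constant in (A$_0$). In (A$_\alpha$) they then agree up to the constants in front and in the exponent.

## DISCUSSION

### The minimum size of a contaminant matters

Under replacement, the same rate holds whether or not contaminants stay away from zero. Under addition, a fixed minimum size turns a logarithmic rate into one that beats every power of $\log N$. That rate is still slower than every power of $N$. Thus the root-$n$ accuracy in [1] survives unknown and uneven contamination, up to a logarithm, but not the passage to additive contamination.

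### Limitations and outlook

We assume a known noise variance and a random clean set. We have not optimized the powers of $p$, removed the factor $\sqrt{\log n}$, or found the constant in the exponent. Theorem 3 recovers the movie, and splitting it into individual cells requires further assumptions. The ellipsoid method establishes tractability, but large movies would need a faster solver.

## METHODS

### Mathematical variables and standard facts

Let $\mathcal Q=[-2^n,2^n]^d$, where $d\le n$, and let $\chi(x)=\min(1,x_+)$. The variables $Z,Z'$ are independent standard normals with distribution function $\Phi$. We call $\zeta$ *sub-Gaussian* if $\mathbb Ee^{s\zeta}\le e^{s^2/2}$ for all $s$. Put $k=\lceil\log n\rceil$, and write $\|\cdot\|_{(k)}$ for the $L^k$ norm of a random variable. The hypotheses of the theorems ensure that $n$ is large.

We use two standard facts.

**(F1)** Let $F_i$ be independent random functions with $F_i(0)=0$ and Lipschitz constants $\Lambda_i$. Let $\sigma_i$ be independent random signs. By symmetrization and contraction [14, Lemma 6.3 and Theorem 4.12], every bounded $T\subset\mathbb R^n$ satisfies

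$$\Big\|\sup_{t\in T}\Big|\sum_i(F_i-\mathbb EF_i)(t_i)\Big|\Big\|_{(k)}\le4\Big\|\sup_{t\in T}\Big|\sum_i\sigma_i\Lambda_it_i\Big|\Big\|_{(k)}.$$

**(F2)** The largest absolute value among $2n$ sub-Gaussian variables has $L^k$ norm at most $C\sqrt{\log n}$. If an $m_1\times m_2$ matrix has $n$ independent sub-Gaussian entries, its operator norm has $L^k$ norm at most $C\sqrt{\max(m_1,m_2)}$ [15, Theorem 4.4.5].

### Scores that point toward the truth

If the fit at observation $i$ is too high by $t$, its residual is $\xi_i-t$. We want every observation to push a low fit upward. We also want the clean observations to pull a high fit down harder than the others can push it up.

Call $\psi:\mathbb R\to[-M,M]$ an *admissible score of size $M$* if there are $\Delta>0$ and a non-decreasing $P:[0,\infty)\to[1,M]$, with $tP(t)$ being $M$-Lipschitz, for which the following holds. Conditionally on $\Omega$ and the first move, each $i$ has a function $\Psi_i(t)$, random only through $Z_i$, such that:

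- **(S1)** $t\Psi_i(t)\ge t\psi(\xi_i-t)$ for all $t$, and $t\Psi_i(t)$ is $M(1+|Z_i|)$-Lipschitz.
- **(S2)** $\mathbb E\Psi_i(t)\ge1$ for $t<0$, and $\mathbb E\Psi_i(t)\le P(t)$ for $t\ge0$.
- **(S3)** $\mathbb E\Psi_i(t)\le-2P(t)/p$ for $t\ge\Delta$ and $i\in\Omega$.

The *accuracy* of the score is $\Delta P(2\Delta)$.

The following observation helps with (S1). Suppose $|\psi|\le M_0$ and $|\psi'(x)|\le M_0/(1+|x|)$. If $h=0$, or if $t\le0\le h$, then $|t|\le|Z|+|Z+h-t|$. Hence in these cases

$$\Big|\frac d{dt}\,t\psi(Z+h-t)\Big|\le M_0(2+|Z|).\tag{1}$$

### A score for replacement

**Proposition 1.** *In (R), for every $\Delta\in(0,1/2]$ there is an admissible score of size $p^{-C}/\Delta$ and accuracy $\Delta$.*

**Proof:** Put $l=1+\sqrt{\log(1/p)}$ and $W=12l$. Let $\tau$ be the tent function of height one on $[-l-3,-l-1]$. Then $u_0=\mathbb E\tau(Z)\ge e^{-9l^2}$. Define

$$\varphi(x)=\tau(x)-B\chi(-W-x),\qquad B=\frac{u_0}{\mathbb E\chi(-W-Z)}\le p^{-C}.$$

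Its mean is $g(s)=\mathbb E\varphi(Z+s)=e^{-s^2/2}\,\mathbb E[\varphi(Z)e^{sZ}]$. The supports of the two terms give

$$
\begin{aligned}
g(s)&\ge u_0e^{-s^2/2}(e^{-(l+3)s}-e^{-Ws})\ge0&&(s\ge0),\\
g(-t)&\le-u_0e^{-t^2/2}(e^{Wt}-e^{(l+3)t})\le-u_0t&&(0\le t\le l).
\end{aligned}
$$

For $t\ge l$, monotonicity of $\chi$ gives $g(-t)\le1-u_0e^{Wl-l^2/2}\le-4/p$.

Set

$$G=\frac3{pu_0\Delta},\qquad\psi=1+G\varphi,\qquad P(t)=1+G\chi(t-l).$$

For uncontaminated $i$, take $\Psi_i(t)=\psi(Z_i-t)$. Then (S1) follows from (1), and (S2) from the signs of $g$. For (S3), the mean is at most $1-3/p\le-2/p$ on $[\Delta,l]$. Beyond $l$ it is at most $1-4G/p\le-2(1+G)/p$.

For contaminated $i$, take $\Psi_i(t)=1$ for $t<0$ and $\Psi_i(t)=P(t)$ otherwise. This satisfies (S2). It satisfies (S1) because $\psi(\xi_i-t)=1$ for $t\le l+1$, and $\psi\le1+G$ everywhere. Finally, $P(2\Delta)=1$. ∎

### A score for addition

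**Proposition 2.** *In (A$_\alpha$), for every $q\ge\log(2/p)$ there is an admissible score of size $e^{Cq}$ and accuracy at most $p^{-C}q^{-3/2}e^{-\vartheta_\alpha(q)/2}$. If $\alpha=0$, the accuracy is at most $C\log^2(2/p)\,q^{-3/2}$.*

**Proof:** Lowering $\alpha$ enlarges the model, so we may assume $\alpha\le\sqrt q$. Put $\lambda=q^{3/2}$ and $a=\lambda\alpha$. Then $\sqrt a=\vartheta_\alpha(q)\le q$.

*Step 1: the desired mean.* The function $S(v)=\sin^2(\sqrt v)/v$ is entire and non-negative on $\mathbb R$. For $x\ge0$, the value $S(-x^2)=(\sinh x/x)^2$ is increasing and lies between $e^{2x}/(1+2x)^2$ and $e^{2x}$. Define

$$g_0(s)=e^{-s}\frac{\lambda s}{1+a}S(\lambda s-a),\qquad P_0(t)=S(-\min(\lambda t,a))\ge1.$$

Then $g_0\ge0$ on $[0,\infty)$ and $g_0\le0$ on $(-\infty,0]$. For $t\ge0$ and $u=\lambda t$, we claim that

$$\sup_{s\ge\alpha-t}g_0(s)\le P_0(t),\qquad-g_0(-t)\ge c\,u\,e^{\sqrt{u+a}/2}P_0(t).\tag{2}$$

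For $s\ge\alpha$, the first bound follows from $(v+a)S(v)\le1+a$ for $v\ge0$. For $\max(0,\alpha-t)\le s\le\alpha$, it follows from $\lambda s\le a$ and $a-\lambda s\le\min(u,a)$. For $s<0$ it is immediate.

For the second bound, put $x=\sqrt{u+a}$. Since $\min(u,a)\le x^2/2$,

$$\frac{-g_0(-t)}{P_0(t)}\ge\frac{u\,e^{(2-\sqrt2)x}}{(1+x^2)(1+2x)^2}\ge c\,u\,e^{x/2}.$$

Choose

$$\Delta=C_1\lambda^{-1}\min\{\log^2(2/p),\ p^{-1}e^{-\sqrt a/2}\}\le C_1\sqrt q.$$

For a large absolute constant $C_1$, (2) gives

$$g_0(-t)\le-12P_0(t)/p\qquad(t\ge\Delta).\tag{3}$$

*Step 2: deconvolution.* Define the real function $\varphi_0(x)=\mathbb Eg_0(x+\mathrm iZ')$. For complex $v$,

$$|S(v)|\le e^{2|\operatorname{Im}\sqrt v|},\qquad|\operatorname{Im}\sqrt v|^2\le(\operatorname{Re}v)_-+|\operatorname{Im}v|.$$

Also $2\sqrt{\lambda z}\le q+\sqrt q\,z$ for $z\ge0$. Therefore

$$|g_0(x+\mathrm iy)|\le\lambda(|x|+|y|)\exp\{-x+2q+\sqrt q(x_-+|y|)\}.$$

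Integrate in $y$, using Cauchy's estimate for the derivative. For an absolute $C_2\ge2$ this gives

$$|\varphi_0(x)|+|\varphi_0'(x)|\le\exp\{C_2q+3\sqrt q\,x_--x_+/2\}.\tag{4}$$

The law of $Z+\mathrm iZ'$ is rotation invariant. By the mean value property, $\mathbb E\varphi_0(Z+s)=g_0(s)$.

*Step 3: truncation.* Let $W=D\sqrt q$, where $D\ge C_1$ is a large absolute constant. Put

$$H=e^{(C_2+9D)q},\qquad B=16H/p,\qquad\varphi_1(x)=\varphi_0(\max(x,-3W)).$$

By (4), $|\varphi_1|\le H$. Our score is

$$\psi(x)=3+\varphi_1(x)-B\chi(-W-x).$$

If $s\ge-2W$, the truncation affects $\varphi_0(Z+s)$ only when $Z<-W$. By (4) and Cauchy–Schwarz,

$$|\mathbb E\varphi_1(Z+s)-g_0(s)|\le2e^{(C_2+6D)q}(2e^{18q})^{1/2}e^{-D^2q/4}\le1$$

for large $D$. Since $1/p\le e^q$, large $D$ also gives $B\Phi(-W)\le1$. Hence $g(s)=\mathbb E\psi(Z+s)$ satisfies

$$
\begin{aligned}
g(s)&\ge1&&(s\ge0),\\
g(s)&\le4+g_0(s)&&(s\ge-2W),\\
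g(s)&\le3+H-B/2\le-6H/p&&(s\le-2W).
\end{aligned}\tag{5}
$$

*Step 4: admissibility.* Write $\chi_t=\chi(t-2W)$ and $P(t)=4+P_0(t)+\chi_tH$. Since $P_0\le e^{2q}\le H$, we have $P\le3H$. Take $\Psi_i(t)=\psi(Z_i-t)$ if $h_i=0$. If $h_i>0$, take

$$\Psi_i(t)=(1-\chi_t)\psi(Z_i+h_i-t)+\chi_t(3+H).$$

The inequality in (S1) holds because $\psi\le3+H$. By (4), bound (1) applies with $M_0=e^{Cq}$. This gives the Lipschitz condition unless $h_i>0$ and $t>0$. In that case $\Psi_i$ is constant beyond $2W+1$, and both $\Psi_i$ and its derivative are bounded by $e^{Cq}$. The same is true of $P$. Thus all the Lipschitz conditions hold with $M=e^{Cq}$.

Condition (S2) follows from (5), the sign of $g_0$, and the first bound in (2). For (S3) on $[\Delta,2W]$, (3) and (5) give

$$g(-t)\le4-12P_0(t)/p\le-2(4+P_0(t))/p=-2P(t)/p.$$

Beyond $2W$, use the last line of (5).

Finally, $\Delta\le W$, so $P(2\Delta)\le4+e^{2\sqrt{2\lambda\Delta}}\le p^{-C}$. If $\alpha=0$, then $P(2\Delta)=5$. ∎

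### Following a non-monotone score in polynomial time

The next statement is a special case of the accuracy certificates in [13]. It needs no continuity or monotonicity.

**Proposition 3.** *Let $v:\mathcal Q\to\mathbb R^d$ satisfy $\|v\|\le n^3$. In polynomial time, given evaluations of $v$, one can find points $\beta_t\in\mathcal Q$ and probability weights $a_t$ such that*

$$\sum_ta_t\langle v(\beta_t),\beta_t-\beta\rangle\le1\quad\text{for all }\beta\in\mathcal Q.$$

**Proof:** Run the ellipsoid method from the ball circumscribing $\mathcal Q$. If the center lies outside $\mathcal Q$, cut with a violated constraint. Otherwise record it as $\beta_t$ and keep the half-space $\langle v(\beta_t),\beta_t-\beta\rangle\ge0$. If $v(\beta_t)=0$, that point alone suffices.

Let $\kappa=2^{-n-1}n^{-4}$. After $O(d^2n)$ steps, the volume is below that of $\kappa\mathcal Q$. Suppose some $\beta\in\mathcal Q$ had $\langle v(\beta_t),\beta_t-\beta\rangle>1$ for every $t$. Then all of $(1-\kappa)\beta+\kappa\mathcal Q$ would survive the cuts, which is impossible. The minimax theorem now supplies the weights, and a linear program finds them. ∎

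Fix weights $w_i\in[0,1]$, a convex $n$-Lipschitz penalty $J$ with computable subgradients, and $\eta\in[1/n,1]$. Write $\delta=X(\beta-\beta^*)$ and $\|\delta\|_w=\sum_iw_i|\delta_i|$. Define

$$\Gamma(\beta)=\eta\|\delta\|_w+J(\beta)-J(\beta^*)+1/n.$$

We require that $\Gamma\ge1/n$ on $\mathcal Q$, and that all independent sub-Gaussian $\zeta_i$ satisfy

$$\Big\|\sup_{\beta\in\mathcal Q}\frac{|\sum_iw_i\zeta_i\delta_i|}{\Gamma(\beta)}\Big\|_{(k)}\le C.\tag{6}$$

**Algorithm 1: Score-based estimation**

1. Take an admissible score $\psi$ of size $M$. Put $\Lambda=C_3M/p$ for a large absolute $C_3$.
2. Apply Proposition 3 to $v(\beta)=-\sum_iw_i\psi(y_i-x_i^T\beta)x_i+\Lambda\,\partial J(\beta)$, where $\partial J$ is any subgradient.
3. Return $\hat\beta=\sum_ta_t\beta_t$.

**Proposition 4.** *Under these requirements, suppose $N=\eta^{-2}\ge p^{-C}$. The score can be chosen so that, with probability at least $1-n^{-3}$,*

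$$\|X(\hat\beta-\beta^*)\|_w\le p^{-C}\varrho_c(N)\sum_iw_i+3.$$

*In (A$_0$), the factor $p^{-C}$ in this bound can be replaced by $C\log^2(2/p)$.*

**Proof:** Use Proposition 1 with $\Delta=p^{-C}\eta$, or Proposition 2 with $q=c\log N$. Suitable constants give $\Lambda\eta\le1/2$, and hence $\|v\|\le n^3$. Since $\vartheta_\alpha(cx)\ge c\vartheta_\alpha(x)$, the accuracy $\mathsf a=\Delta P(2\Delta)$ is at most $p^{-C}\varrho_c(N)$, with the stated improvement in (A$_0$).

Let $\omega_i$ be the indicator of $i\in\Omega$. Put $b(t)=2tP(t)\chi(t/\Delta-1)$ for $t\ge0$, and $b(t)=0$ for $t<0$. This function is $6M$-Lipschitz and does not depend on the adversary. We claim that

$$-t\,\mathbb E\Psi_i(t)\ge|t|+(\omega_i/p-1)b(t)-4\mathsf a.\tag{7}$$

There are four cases.

- If $t<0$, use (S2).
- If $\omega_i=0$ and $t\ge2\Delta$, the left side is at least $-tP(t)\ge t-b(t)$.
- If $\omega_i=1$ and $t\ge\Delta$, it is at least $2tP(t)/p\ge t+(1/p-1)b(t)$.
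- Otherwise $0\le t\le2\Delta$ and $(\omega_i/p-1)b(t)\le0$. The left side is at least $-2\mathsf a$ and the right side is at most $-2\mathsf a$.

Next, let $F_i$ be independent random functions that vanish at zero and are $M'(1+|Z_i|)$-Lipschitz. The variables $\sigma_i(1+|Z_i|)/2$ are sub-Gaussian. So (F1) and (6) give, for each $s\ge1/n$,

$$\Big\|\sup_{\Gamma(\beta)\le s}\Big|\sum_iw_i(F_i-\mathbb EF_i)(\delta_i)\Big|\Big\|_{(k)}\le CM's.$$

Since $1/n\le\Gamma\le8^n$, at most $4n$ dyadic values of $s$ are needed. Apply Markov's inequality with failure probability $n^{-6}$ to each. With probability at least $1-4n^{-5}$,

$$\Big|\sum_iw_i(F_i-\mathbb EF_i)(\delta_i)\Big|\le CM'\,\Gamma(\beta)\quad\text{for all }\beta\in\mathcal Q.\tag{8}$$

Apply (8) to the centered functions $(\omega_i/p-1)b(t)$. Apply it also to $t\Psi_i(t)$, conditionally on $\Omega$ and the first move. For large $C_3$, the two deviations sum to at most $\Lambda\Gamma(\beta)$. By (S1), (7) and convexity of $J$, every $\beta\in\mathcal Q$ then satisfies

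$$
\begin{aligned}
\langle v(\beta),\beta-\beta^*\rangle&\ge-\sum_iw_i\delta_i\Psi_i(\delta_i)+\Lambda\{J(\beta)-J(\beta^*)\}\\
&\ge\|\delta\|_w-4\mathsf a\sum_iw_i-\Lambda\Gamma(\beta)+\Lambda\{J(\beta)-J(\beta^*)\}\\
&\ge\tfrac12\|\delta\|_w-4\mathsf a\sum_iw_i-\tfrac12.
\end{aligned}
$$

Average this over the points $\beta_t$ with weights $a_t$. By Proposition 3, the left side is at most one. Convexity of $\|\cdot\|_w$ gives $\|X(\hat\beta-\beta^*)\|_w\le8\mathsf a\sum_iw_i+3$. ∎

### Regression with an arbitrary design

Rows with $\|x_i\|\le4^{-n}$ contribute at most one in total to the error of any $\beta\in\mathcal Q$. We leave them out of the fit.

**Proposition 5.** *Let $I$ be a set of $n'\ge4d\log n$ remaining rows. In polynomial time one can find weights $w_i\in[0,1]$ supported on $I$, with $w_i\ge1/2$ on at least half of $I$, such that (6) holds with $J=0$ and $\eta=\sqrt{d\log n/n'}$.*

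**Proof:** Put $\gamma=4d/n'$ and $\nu=(2^{n+1}nd)^{-2}$. For positive numbers $c_i$, $i\in I$, define

$$\Sigma=\nu\,\mathrm{Id}+\sum_{i\in I}c_ix_ix_i^T,\qquad s_i^2=x_i^T\Sigma^{-1}x_i,\qquad w_i=c_is_i,\qquad\ell_i=c_is_i^2.$$

Start with all $c_i=2nd\,16^n$, so that every $w_i\ge1$. While some $i$ has $w_i>1$ or $\ell_i>\gamma$, halve that $c_i$. Since $s_i^2\le d/\nu$, each index is halved $O(n)$ times.

A halving cannot decrease any $s_j$. Every index therefore always satisfies $w_i\ge1/2$ or $\ell_i\ge\gamma/2$. Since $\sum_i\ell_i\le d$, at most $n'/2$ indices satisfy the second condition.

At termination, put $z=\sum_iw_i\zeta_ix_i$. For every $u$,

$$\sum_iw_i^2(x_i^Tu)^2=\sum_ic_i\ell_i(x_i^Tu)^2\le\gamma\,u^T\Sigma u.$$

The vectors $u_i=\Sigma^{-1}x_i/s_i$ and $u'_j=\sqrt\nu\,\Sigma^{-1}e_j$ all satisfy $u^T\Sigma u\le1$. Let $T$ be the maximum of $|\langle z,u\rangle|$ over these vectors. By (F2), $\|T\|_{(k)}\le C\eta$. The definition of $\Sigma$ gives

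$$\beta-\beta^*=\sum_iw_i\delta_iu_i+\sqrt\nu\sum_j(\beta_j-\beta_j^*)u'_j.$$

Hence $|\langle z,\beta-\beta^*\rangle|\le T(\|\delta\|_w+1/n)\le(T/\eta)\Gamma(\beta)$, which proves (6). ∎

**Proof of Theorem 2:** Let $I_1$ be the set of remaining rows. While $|I_j|\ge p^{-C}d\log n$, apply Propositions 5 and 4 to $I_j$ to obtain an estimate $\hat\beta^{(j)}$. Let $A_j$ be the set of rows with weight at least $1/2$, and put $I_{j+1}=I_j\setminus A_j$. Let $\mathcal E$ be the set left at the end. These sets do not depend on $y$, and $|I_j|\le2^{1-j}n$.

The function $\vartheta_\alpha$ is $1$-Lipschitz, and we may take $c\le1/2$. Thus, for $e\le N'\le N$,

$$\varrho_c(N')\le C(N/N')^{3/4}\varrho_c(N),$$

and $N'\varrho_c(N')$ is bounded below by a positive constant. The latter fact absorbs the additive constants. With probability at least $1-1/n$, for every $j$,

$$\sum_{i\in A_j}|x_i^T(\hat\beta^{(j)}-\beta^*)|\le p^{-C}|I_j|\,\varrho_c\Big(\frac{|I_j|}{d\log n}\Big)\le p^{-C}2^{-j/4}n\varrho_c(N).$$

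Let $\hat\beta$ minimize $\sum_j\sum_{i\in A_j}|x_i^T(\beta-\hat\beta^{(j)})|$ over $\mathcal Q$. This is a linear program in which $\beta^*$ is feasible. By the triangle inequality, the error of $\hat\beta$ on $\bigcup_jA_j$ is at most twice the sum of the displayed bounds. ∎

### Low-rank movies

**Proof of Theorem 3:** Take $X=\mathrm{Id}$, $w_i=1$ and $\eta=N^{-1/2}$. Let $J(L)=\sqrt m\,\|L\|_*$, where $m=\max(m_1,m_2)$ and $\|\cdot\|_*$ is the nuclear norm. Define

$$\Pi^\perp\delta=(\mathrm{Id}-UU^T)\,\delta\,(\mathrm{Id}-VV^T),\qquad\Pi\delta=\delta-\Pi^\perp\delta.$$

The subgradient inequality for the nuclear norm is

$$\|L^*+\delta\|_*-\|L^*\|_*\ge\langle UV^T,\delta\rangle+\|\Pi^\perp\delta\|_*.$$

Incoherence gives $\sqrt m\,\|UV^T\|_\infty\le\eta/2$. Therefore

$$\Gamma\ge\tfrac\eta2\|\delta\|_1+\sqrt m\,\|\Pi^\perp\delta\|_*+1/n.$$

On the other hand,

$$|\langle\zeta,\delta\rangle|\le\|\Pi\zeta\|_\infty\|\delta\|_1+\|\zeta\|_{\rm op}\|\Pi^\perp\delta\|_*.$$

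Incoherence also gives $\|\Pi(e_ie_j^T)\|_F^2\le2\mu r/\min(m_1,m_2)$. By (F2), the $L^k$ norms of $\|\Pi\zeta\|_\infty$ and $\|\zeta\|_{\rm op}$ are at most $C\eta$ and $C\sqrt m$. This proves (6), and Proposition 4 gives the result. ∎

### Minimax lower bounds

**Proof of Theorem 4:** We first find $\Delta$ with $c\varrho_C(K)\le\Delta\le1$, and permitted noise laws for the locations $0$ and $\Delta$, such that samples of size $K$ are within total variation distance $1/2$.

Put $q=\lceil6\log K\rceil$, $A=\sqrt{q/8}$ and $\bar\alpha=\max(\alpha,q^{-3/2})$. In (R), use clean noise and $\Delta=K^{-1/2}$. The same choice works in (A$_\alpha$) when $\bar\alpha>A/4$, since then $\vartheta_\alpha(\log K)\ge c\log K$.

Otherwise let $t_1,\dots,t_q$ be the extremal points of the Chebyshev polynomial $T_{q-1}$, mapped to $[2\bar\alpha,A]$. Their Lagrange polynomials $L_j$ satisfy

$$\sum_j|L_j(0)|=T_{q-1}\Big(\frac{A+2\bar\alpha}{A-2\bar\alpha}\Big)\le e^{4q\sqrt{\bar\alpha/A}}.$$

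Set $\Delta=\frac14\bar\alpha\,e^{-4q\sqrt{\bar\alpha/A}}$, which has the required size. Put $\gamma_j=\Delta L_j(0)/(t_j-\Delta)$, so that $\sum_j|\gamma_j|\le1/4$.

For a polynomial $f$ of degree at most $q$, interpolate $(f(x)-f(\Delta))/(x-\Delta)$ at the $t_j$ and evaluate at zero. This gives

$$f(0)+\sum_j(\gamma_j)_+f(t_j)=\Big(1+\sum_j\gamma_j\Big)f(\Delta)+\sum_j(\gamma_j)_-f(t_j).$$

After normalization, the two sides define probability measures $\pi_0,\pi_1$ on $[0,A]$ with the same first $q$ moments. They have mass at least $3/5$ at $0$ and at $\Delta$, respectively. Their other atoms lie at least $\alpha$ further right. Their convolutions with $\mathcal N(0,1)$ are therefore permitted observation laws for the two locations.

Expand the difference of the two densities in Hermite polynomials and apply Cauchy–Schwarz. Its $L^1$ norm is at most

$$\Big(\sum_{j>q}A^{2j}/j!\Big)^{1/2}\le2^{-q/2}\le K^{-2}.$$

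This proves the two-point claim.

For regression, draw each $\beta_j^*$ independently and uniformly from $\{0,\Delta\}$, with the corresponding noise. Each $\hat\theta_i$ then errs by at least $\Delta/2$ with probability at least $1/4$. The fraction of such indices has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. The same holds for some fixed signal.

For movies, let $S$ be the $m_1\times r$ indicator matrix of disjoint cells with $K$ pixels each. Let $O_0$ consist of $r$ rows of the orthogonal discrete cosine matrix, whose entries are at most $\sqrt{2/m_2}$ in magnitude. Take

$$L^*=S(2^{n/2}O_0+T),\qquad T\in\{0,\Delta\}^{r\times m_2}.$$

The polar factor $O$ of $O_0+2^{-n/2}T$ is within $C\sqrt n\,2^{-n/2}$ of $O_0$. Its entries are thus at most $\sqrt{3/m_2}$ in magnitude. Since

$$UU^T=SS^T/K,\qquad VV^T=O^TO,\qquad UV^T=SO/\sqrt K,$$

the matrix $L^*$ is $3$-incoherent. Each entry of $T$ affects exactly $K$ observations, so the preceding argument applies. ∎

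### The lower bound for convex losses

**Proof of Theorem 1:** By translation equivariance, take $\beta^*=0$. Leave cell 1 clean. Contaminate each pixel of cell 2 independently with probability $1/2$, using $\xi_i=K$ in (R) and $h_i=\max(K,\alpha)$ in (A$_\alpha$). Let $K'$ be the number of clean pixels in cell 2.

The ordered clean values in the two cells can be represented as

$$\Phi(z_{(j)})=Y_j/Y_{K+1},\qquad\Phi(z'_{(j)})=Y'_j/Y'_{K'+1},$$

where $Y,Y'$ are independent sequences of partial sums of unit exponentials. A random walk with nonzero drift stays on the side of its drift forever with positive probability. So with probability at least $c$, both $Y_j\le1.1j$ and $Y'_j\ge0.9j$ for all $j$.

The ratio $Y_{K+1}/Y'_{K'+1}$ tends to $2$ in probability. Also, all $|Z_i|\le2\sqrt{\log K}$ with probability tending to one. Thus, with probability bounded below, this last bound holds and

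$$\Phi(z'_{(j)})\ge\tfrac32\Phi(z_{(j)})\quad\text{for every }j\le K'.$$

Since $(\log\Phi)'(x)\le1+x_-$, it follows that $z'_{(j)}\ge z_{(j)}+c/\sqrt{\log K}$. The contaminated values exceed all clean values by more than one. Every order statistic of cell 2 therefore exceeds the corresponding one of cell 1 by at least $c/\sqrt{\log K}$.

For convex $\rho$, both endpoints of the interval of minimizers are translation equivariant and non-decreasing in each observation. Hence $\hat\beta_2-\hat\beta_1\ge c/\sqrt{\log K}$ for every $\rho$. ∎
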